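\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the asymptotic unbiasedness of least squares in $\mathcal{K}_{\mathcal{C}}\left(\mathbb{R}\right)$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Sun and Li on interval-valued linear regression says that the least squares estimates are asymptotically unbiased. We prove it by comparing the fitted parameter once with the true one. The proof uses neither a bias formula nor an analysis of the sign of the estimated slope. It gives convergence in mean square, with bounds for every sample size. The theorem as printed omits a nondegeneracy condition on the predictor, and under random sampling we assume only that the parameter is identifiable. Expectations are conditional on the predictors, as in the original argument. We also derive the unconditional statement whenever the expectations in it exist.
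\end{abstract}

\section{Introduction}
Least squares methods for interval-valued data have been studied since the work of Diamond \cite{Diamond90}; see, among others, \cite{Gil02}, \cite{Gil07}, \cite{GR07}, \cite{Blanco11,Blanco12} and \cite{SunLi}. Under interval arithmetic, a slope acts on the center of an interval through its value and on the radius through its absolute value. The least squares (LS) estimates are therefore nonlinear in the responses, and the classical proof of unbiasedness does not apply.

We recall the notation. The space $\mathcal{K}_{\mathcal{C}}(\mathbb{R})$ consists of the intervals $X=[X^c-X^r,X^c+X^r]$ with center $X^c\in\mathbb{R}$ and radius $X^r\geq 0$. It carries the metric
\begin{equation*}
  \delta(X,Y)=\left[(X^c-Y^c)^2+(X^r-Y^r)^2\right]^{\frac12},
\end{equation*}
and a random interval is a random element of this metric space. For real $a$ and $b$, the interval $aX+b$ has center $aX^c+b$ and radius $|a|X^r$.

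The earlier models relevant here are of two kinds. Those of the first kind give the center and the radius their own coefficients. Examples are the model M of \cite{Blanco11} and the model of Sun and Ralescu \cite{SunRalescu}. The latter is linear in its parameters, so its unconstrained LS estimates are unbiased by the usual theory.

Models of the second kind keep a single slope. The fitting problem was solved in \cite{Diamond90} and \cite{Gil02}, and a probabilistic model was studied in \cite{Gil07} and \cite{GR07}. Evidence of asymptotic unbiasedness for constrained estimates was obtained by simulation in \cite{Blanco12}. Sun and Li \cite{SunLi} dropped the constraint that residuals exist as Hukuhara differences, and stated asymptotic unbiasedness as their Theorem 4. Theirs is the only earlier argument for it that we know. It starts from two half-space solutions, one for each sign of the slope. It computes the biases in terms of the probability of choosing the wrong solution (their Proposition 2), and then shows that this probability vanishes by expanding the difference of the two losses (their Lemma 3).

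We replace all of these steps with one observation. Whatever the sign of the slope, the fitted centers and radii lie in a fixed linear space of dimension at most four. The expected total squared error of the fit is therefore bounded independently of the sample size, and the errors of all three estimates can be read from this bound. The device is the standard ``basic inequality'' for least squares, followed by a projection of the noise; see \cite[Chapter 2]{Rigollet15}. Our condition on the predictors is likewise familiar from the consistency theory of ordinary linear regression \cite{Drygas71,Wu80}. Our contribution is to show that these ideas suffice for the interval model. No result from the cited papers is assumed.

Section 2 sets out the model and the estimates, and Section 3 states the theorems. Section 4 gives examples that explain the hypotheses, and Section 5 concludes. The proofs are in the Appendices. The whole proof of the main theorem is in Section \ref{sec:mainproof}.

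\section{The model}
\subsection{Model specification}
The univariate model of \cite{SunLi} is
\begin{eqnarray}
  Y_i^c &=& aX_i^c+b+\lambda_i,\label{mod-c}\\
  Y_i^r &=& |a|X_i^r+\eta_i,\qquad i=1,2,\ldots\label{mod-r}
\end{eqnarray}
The sequence of predictors $X=(X_1,X_2,\ldots)$ may be fixed or random. We assume that, given $X$, the $\lambda_i$ are uncorrelated with mean $0$ and variance $\sigma_\lambda^2$, and the $\eta_i$ are uncorrelated with mean $\mu$ and variance $\sigma_\eta^2$. Both variances are positive and finite. The parameter is $\theta=(a,b,\mu)$. We write $E_X$ for expectation given $X$, use $|\cdot|$ for the Euclidean norm, and put
\begin{equation*}
  \|Z\|=\left(E_X|Z|^2\right)^{\frac12},\qquad K=\left[8\left(\sigma_\lambda^2+\sigma_\eta^2\right)\right]^{\frac12}.
\end{equation*}

By \emph{random sampling} we mean the special case in which $(X_i)$, $(\lambda_i)$ and $(\eta_i)$ are three independent i.i.d.\ sequences. In that case we use the condition
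\begin{equation}\label{ident}
  X_1^c\text{ is not a.s.\ constant,}\qquad\text{or}\qquad a=0\text{ and }X_1\text{ is not a.s.\ constant.}
\end{equation}
This condition is necessary for $\theta$ to be identifiable. Indeed, if $X_1^c=x$ a.s., then $(a,b,\mu)$ and $(-a,b+2ax,\mu)$ generate the same data. If $X_1$ is itself constant, any change of slope can be absorbed into $b$ and $\mu$.

\subsection{Least squares estimate (LSE)}
The LSE $\hat\theta=(\hat a,\hat b,\hat\mu)$ from the first $n$ observations minimizes
\begin{equation}\label{loss}
  L(t,u,v)=\sum_{i=1}^n\left[\left(Y_i^c-tX_i^c-u\right)^2+\left(Y_i^r-|t|X_i^r-v\right)^2\right]
\end{equation}
over $\mathbb{R}^3$. Let $S(\cdot,\cdot)$ and $S^2(\cdot)$ denote the sample covariance and variance, with divisor $n$, and set
\begin{equation*}
  A_n=nS^2(X^c),\quad B_n=nS^2(X^r),\quad T_n=A_n+B_n,\quad U_n=nS(X^c,Y^c),\quad V_n=nS(X^r,Y^r).
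\end{equation*}
A bar with subscript $m$ denotes the mean of the first $m$ observations. We write $x_+=\max(x,0)$ and take $\operatorname{sgn}(0)=1$.

The proof of the main theorem applies to any measurable minimizer of $L$. The next proposition, a compact form of the half-space calculation in \cite{Diamond90,Gil02,SunLi}, shows that one always exists.

\begin{proposition}\label{prop:ls}
The loss (\ref{loss}) is minimized by
\begin{equation}\label{closed}
  \hat a=\operatorname{sgn}(U_n)\frac{\left(|U_n|+V_n\right)_+}{T_n},\qquad
  \hat b=\overline{Y^c_n}-\hat a\,\overline{X^c_n},\qquad
  \hat\mu=\overline{Y^r_n}-|\hat a|\,\overline{X^r_n},
\end{equation}
where $\hat a=0$ if $T_n=0$. The minimizer is unique unless $T_n=0$ or $U_n=0<V_n$.
\end{proposition}

We use this version of the LSE from now on. In cases i--iii of \cite[Theorem 3]{SunLi}, it is the half-space solution $(U_n\pm V_n)/T_n$ selected there. In their case iv, which is $V_n<-|U_n|$, the LSE is left undefined. The minimum is then attained at $\hat a=0$, where $L$ is not differentiable.

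\section{Properties of LSE for the univariate model}
Theorem 4 of \cite{SunLi} asserts that the expectation of $\hat\theta$ tends to $\theta$ if $S^2(X^c)=O(1)$ and $S^2(X^r)=O(1)$. Its proof takes expectations given $X$. It also applies the strong law to the sample moments, and the strictly negative limits in Lemma 3 of that paper require $\operatorname{Var}(X^c)>0$. Some such nondegeneracy is indispensable, as Example 1 below shows. The following theorem contains the result of Sun and Li under a weaker nondegeneracy condition, and needs no upper bound on the sample variances.

\begin{theorem}\label{thm:main}
Assume model (\ref{mod-c})--(\ref{mod-r}). For all $1\leq m\leq n$,
\begin{align}
  \sqrt{A_n}\,\|\hat a-a\|&\leq K, &
  \sqrt{T_n}\,\bigl\||\hat a|-|a|\bigr\|&\leq K,\label{slope}\\
  \|\hat b-b\|&\leq\left|\overline{X^c_m}\right|\|\hat a-a\|+\frac{K}{\sqrt m}, &
  \|\hat\mu-\mu\|&\leq\overline{X^r_m}\,\|\hat a-a\|+\frac{K}{\sqrt m}.\label{intercept}
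\end{align}
If $A_n\to\infty$, or if $a=0$ and $T_n\to\infty$, then $\|\hat\theta-\theta\|\to0$ as $n\to\infty$, and hence
\begin{equation*}
  E_X\begin{bmatrix}\hat a\\ \hat b\\ \hat\mu\end{bmatrix}\to\begin{bmatrix}a\\ b\\ \mu\end{bmatrix}.
\end{equation*}
Under random sampling and (\ref{ident}), these limits hold almost surely.
\end{theorem}

The choice $m=n$ shows that the biases and root mean squared errors are $O(n^{-1/2})$ when the sample means are bounded and $S^2(X^c)$ is bounded away from $0$. For $a\neq0$, (\ref{slope}) also gives $P(\hat a=0\mid X)\leq K^2/(a^2A_n)$. So in that case the limits are unchanged if one discards the samples on which \cite{SunLi} leaves the LSE undefined.

One may also read the theorem of Sun and Li with unconditional expectations. This presupposes that $\hat a$ is integrable for large $n$, which is not automatic (Example 3). Nothing further is needed.

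\begin{theorem}\label{thm:uncond}
Assume model (\ref{mod-c})--(\ref{mod-r}) with random sampling, (\ref{ident}), and $E(|X_1^c|+X_1^r)<\infty$. If $E|\hat a|<\infty$ for one sample size $k\geq2$, then $E|\hat\theta-\theta|\to0$ as $n\to\infty$. In particular, $E\hat\theta\to\theta$.
\end{theorem}

Under random sampling, the two $O(1)$ assumptions of \cite{SunLi} amount to finite variances of $X_1^c$ and $X_1^r$. They therefore imply the moment condition in Theorem \ref{thm:uncond}.

\section{Examples}
All three examples use random sampling, with $\lambda_i$ uniform on $[-1,1]$ and $\eta_i$ uniform on $[0,2]$, so that $Y_i^r\geq0$. The predictors are built from independent variables $W_i$, uniform on $(0,1)$. They are bounded, so both $O(1)$ assumptions hold.

\begin{itemize}
\item Example 1: $X_i^c=0$ and $X_i^r=W_i$. The slopes $a=1$ and $a=-1$ generate the same data, so no estimate is asymptotically unbiased for both. Thus \cite[Theorem 4]{SunLi} is false if it is read without a nondegeneracy condition.

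\item Example 2: $X_i^c=X_i^r=W_i$ and $a=0$. Given $X$, and for $n\geq2$, the variables $U_n$ and $V_n$ are independent with the same continuous symmetric law. Hence
\begin{equation*}
  P(\hat a=0\mid X)=P(V_n<-|U_n|\mid X)=\tfrac14.
\end{equation*}
So case iv of \cite[Theorem 3]{SunLi} need not become rare when $a=0$. Also, the second bias formula in \cite[Proposition 2]{SunLi} would give $E_X|\hat a|=0$, although $\hat a\neq0$ with probability $3/4$. Its derivation treats the errors as centered on the event that a given half-space is selected, but that event depends on the errors. Theorem \ref{thm:main} uses neither statement and covers this example.

\item Example 3: $X_i^c=X_i^r=e^{-1/W_i}$. Fix $k\geq2$ and let $t>1$. The event that $W_1,\ldots,W_k\leq1/t$ has probability $t^{-k}$, and on it $0<T_k\leq2ke^{-2t}$ almost surely. Hence $ET_k^{-1/2}\geq e^tt^{-k}/\sqrt{2k}$ for every $t>1$, so this expectation is infinite. By Lemma \ref{lem:int} in Appendix II, $E|\hat a|=\infty$ for every sample size $k\geq2$. The conditional statement holds here, while the unconditional one has no finite expectations to refer to.
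\end{itemize}

\section{Concluding remarks}
Asymptotic unbiasedness of the LSE in $(\mathcal{K}_{\mathcal{C}},\delta)$ follows from the inequality $L(\hat\theta)\leq L(\theta)$ and a count of dimensions. The sign of the slope never has to be determined. For this reason the proof also applies to the model of \cite{SunLi} with $p$ predictors, which has $2^p$ sign patterns. There each factor of the space $H$ below has dimension at most $p+1$, so $K^2$ becomes $4(p+1)(\sigma_\lambda^2+\sigma_\eta^2)$. Let $A_n$ be $n$ times the least eigenvalue of the sample covariance matrix of the centers. Then $|h|^2\geq A_n|\hat a-a|^2$ still holds, and the averaging step is unchanged. Every measurable LSE therefore converges in conditional mean square when $A_n\to\infty$.

\section{Appendix: Proofs}
\subsection{Proof of Proposition \ref{prop:ls}}
\begin{proof}
For a given slope $t$, the best intercepts are $u=\overline{Y^c_n}-t\overline{X^c_n}$ and $v=\overline{Y^r_n}-|t|\overline{X^r_n}$. Up to a term free of $t$, the loss is then $T_nt^2-2tU_n-2|t|V_n$. This vanishes identically if $T_n=0$. Otherwise, for given $|t|$ it is smallest when $t$ has the sign of $U_n$. What remains is $T_n|t|^2-2|t|(|U_n|+V_n)$, which is minimized exactly at $|t|=(|U_n|+V_n)_+/T_n$. The two signs give distinct minimizers only if $U_n=0<V_n$.
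\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}
\begin{proof}
Let $\varepsilon=(\lambda_1,\ldots,\lambda_n,\eta_1-\mu,\ldots,\eta_n-\mu)$ be the noise. Let $h=(h^c,h^r)\in\mathbb{R}^n\times\mathbb{R}^n$ be the error of the fit:
\begin{equation*}
  h_i^c=(\hat a-a)X_i^c+\hat b-b,\qquad h_i^r=(|\hat a|-|a|)X_i^r+\hat\mu-\mu.
\end{equation*}
Then $h$ lies in $H=\operatorname{span}\{\mathbf{1},(X_i^c)_{i\leq n}\}\times\operatorname{span}\{\mathbf{1},(X_i^r)_{i\leq n}\}$, a space that depends only on $X$. Let $\Pi$ be the orthogonal projection onto $H$. The inequality $L(\hat\theta)\leq L(\theta)$ reads $|\varepsilon-h|^2\leq|\varepsilon|^2$, so
\begin{equation*}
  |h|^2\leq2\langle h,\varepsilon\rangle=2\langle h,\Pi\varepsilon\rangle\leq2|h|\,|\Pi\varepsilon|.
\end{equation*}
For a unit vector $w$ in the first or second factor of $H$, the value of $E_X\langle w,\varepsilon\rangle^2$ is $\sigma_\lambda^2$ or $\sigma_\eta^2$, respectively. Each factor has dimension at most two. Summing over an orthonormal basis gives
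\begin{equation}\label{key}
  E_X|h|^2\leq4E_X|\Pi\varepsilon|^2\leq K^2.
\end{equation}

Centering $h^c$ and $h^r$ removes the intercepts and does not increase their norms, so
\begin{equation*}
  A_n(\hat a-a)^2+B_n(|\hat a|-|a|)^2\leq|h|^2.
\end{equation*}
Averaging their first $m$ coordinates gives, by the Cauchy--Schwarz inequality,
\begin{equation*}
  \left|(\hat a-a)\overline{X^c_m}+\hat b-b\right|\leq\frac{|h|}{\sqrt m},\qquad
  \left|(|\hat a|-|a|)\overline{X^r_m}+\hat\mu-\mu\right|\leq\frac{|h|}{\sqrt m}.
\end{equation*}
Since $\bigl||\hat a|-|a|\bigr|\leq|\hat a-a|$, these two displays and (\ref{key}) yield (\ref{slope}) and (\ref{intercept}).

Under either divergence assumption, (\ref{slope}) gives $\|\hat a-a\|\to0$. Letting first $n\to\infty$ and then $m\to\infty$ in (\ref{intercept}) gives $\|\hat b-b\|\to0$ and $\|\hat\mu-\mu\|\to0$. Hence $|E_X\hat\theta-\theta|\leq\|\hat\theta-\theta\|\to0$.

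Finally, $A_n\geq\frac12\sum_{j\leq n/2}(X^c_{2j}-X^c_{2j-1})^2$. Under random sampling the summands are i.i.d.\ and nonnegative, so $A_n\to\infty$ a.s.\ unless $X_1^c$ is constant. The same holds for $B_n$ and $X_1^r$. Thus (\ref{ident}) implies one of the divergence assumptions almost surely.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uncond}}
\begin{proof}
By Theorem \ref{thm:main}, $g_n=E_X|\hat\theta-\theta|\to0$ almost surely. It suffices to dominate $(g_n)_{n>k}$ by an integrable variable. Put $R_n=T_n^{-1/2}$ if $T_n>0$, and $R_n=0$ otherwise. Lemma \ref{lem:int} gives $ER_k<\infty$.

We have $|\hat a-a|\leq\bigl||\hat a|-|a|\bigr|+2|a|$, and $\hat a=0$ when $T_n=0$. So (\ref{slope}) gives $E_X|\hat a-a|\leq KR_n+2|a|$. Let $Z_i=1+|X_i^c|+X_i^r$. The definitions of $h_i^c$ and $h_i^r$ show that $|\hat\theta-\theta|\leq2|h|+Z_i|\hat a-a|$. With $C=2K+2|a|$, it follows from (\ref{key}) that
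\begin{equation*}
  g_n\leq CZ_i(1+R_n)\qquad\text{for every }i\leq n.
\end{equation*}
A sum of squared deviations from the mean cannot decrease when observations are added. On $\{T_k>0\}$ we therefore have $g_n\leq CZ_{k+1}(1+R_k)$, and this bound is integrable by independence.

The event $\{T_k=0\}$ matters only if the law of $X_1$ has atoms. Let $q=\sup_xP(X_1=x)$, which is less than $1$ by (\ref{ident}). Let $R^{(j)}$ be $R_k$ computed from $X_{j+1},\ldots,X_{j+k}$. If $T_k=0<T_n$, the first observation different from $X_1$ has an index $j+k\leq n$ with $j\geq1$. Then $X_1=\cdots=X_{j+1}\neq X_{j+k}$, so $R_n\leq R^{(j)}$. Hence, on $\{T_k=0\}$,
\begin{equation*}
  g_n\leq CZ_1\Bigl(1+\sum_{j\geq1}I_{\{X_1=\cdots=X_j\}}R^{(j)}\Bigr).
\end{equation*}
By independence, the right side has expectation at most $C\,EZ_1\bigl(1+ER_k\sum_{j\geq1}q^{j-1}\bigr)<\infty$.
\end{proof}

\section{Appendix II: A lemma}
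The following lemma is used only for Theorem \ref{thm:uncond} and Example 3.

\begin{lemma}\label{lem:int}
Assume model (\ref{mod-c})--(\ref{mod-r}) with random sampling, and fix the sample size $k\geq2$. There is a constant $c>0$, not depending on $X$, such that $E_X|\hat a|+|a|\geq c\,T_k^{-1/2}$ on $\{T_k>0\}$.
\end{lemma}
\begin{proof}
We have $U_k=aA_k+\xi$ and $V_k=|a|B_k+\zeta$, where
\begin{equation*}
  \xi=\sum_{i=1}^k\left(X_i^c-\overline{X^c_k}\right)\lambda_i,\qquad
  \zeta=\sum_{i=1}^k\left(X_i^r-\overline{X^r_k}\right)(\eta_i-\mu).
\end{equation*}
So (\ref{closed}) gives $T_k(|\hat a|+|a|)\geq(|\xi|+\zeta)_+$. Since $E_X\zeta=0$,
\begin{equation*}
  E_X(|\xi|+\zeta)_+\geq\max\left(E_X|\xi|,\,E_X\zeta_+\right)\geq\tfrac12\max\left(E_X|\xi|,\,E_X|\zeta|\right).
\end{equation*}
The maps $w\mapsto E|\sum_iw_i\lambda_i|$ and $w\mapsto E|\sum_iw_i(\eta_i-\mu)|$ are norms on $\mathbb{R}^k$, because the sums have positive variance for $w\neq0$. Both are therefore at least $c'|w|$ for some $c'>0$. As the errors are independent of $X$, the last maximum is at least $c'\max(\sqrt{A_k},\sqrt{B_k})\geq c'\sqrt{T_k/2}$. Dividing by $T_k$ gives the claim.
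\end{proof}

\end{document}
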